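# Sharp conditions for global convergence of the spectral PRP conjugate gradient method on nonsmooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun proved that the spectral PRP (SPRP) conjugate gradient method is globally convergent when the gradient is Lipschitz continuous and the level set is bounded. We study the method with weak Wolfe steps on locally Lipschitz functions that are bounded below, allowing any conjugate parameter between zero and the Fletcher–Reeves value. Either the iterates approach stationarity along a subsequence, in Goldstein's sense, or they converge to a point whose Clarke subdifferential obeys an explicit inequality. The constant in this inequality is best possible. For functions with at most two limiting gradients at each nonstationary point, the unmodified SPRP method, run with limiting gradients, is always globally convergent if and only if its parameter $\mu$ is zero and the Wolfe constant satisfies $\sigma<4/5$. A simple safeguard, eventually inactive under Sun's hypotheses, gives global convergence on every locally Lipschitz function that is bounded below. For the Armijo search, we replace Lipschitz continuity of the gradient by uniform continuity.

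**MSC:** 90C30 • 65K05 • 49J52

**Keywords:** Conjugate gradient method • Global convergence • Weak Wolfe line search • Nonsmooth optimization

## 1. Introduction

We are concerned with the problem

$$\min\{f(x):\ x\in\mathbb R^n\},\tag{1}$$

where $f$ is locally Lipschitz and bounded below. Let $\partial f$ be the Clarke subdifferential. A point $x$ is *stationary* if $0\in\partial f(x)$. We write $f_k=f(x_k)$ and let $g_k\in\partial f(x_k)$, so that $g_k=\nabla f(x_k)$ for continuously differentiable $f$. The methods considered here take steps

$$x_{k+1}=x_k+\alpha_kd_k\tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\,g_k\Big),\quad k\ge1.\tag{3}$$

These satisfy $g_k^\top d_k=-\|g_k\|^2$ for any $\beta_k$. Directions of this form go back to Zhang, Zhou and Li [2] and Cheng [3]; see also Wan et al. [4]. We put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Two parameters will be used:

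$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad 
\beta_k^{\rm MPRP}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\max\{g_k^\top g_{k-1},0\}}{\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|^2}\quad(\mu\ge0).\tag{4}$$

The second is a variant of the Wei–Yao–Liu parameter [5], and it defines the SPRP method of Sun [1]. The Armijo search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^\top d_k,\tag{5}$$

where $\delta,\rho\in(0,1)$. The weak Wolfe search accepts any step that satisfies (5) and

$$g_{k+1}^\top d_k\ge\sigma g_k^\top d_k,\qquad 0<\delta\le\sigma<1.\tag{6}$$

Sun [1, Theorems 3.1 and 3.2] proved that $\liminf\|g_k\|=0$ under either search, provided that $L_0=\{x:f(x)\le f_0\}$ is bounded and $\nabla f$ is Lipschitz continuous near $L_0$. The proof combines Zoutendijk's condition [6] with the bound

$$\beta_k=\omega_k\beta_k^{\rm FR},\qquad 0\le\omega_k\le1.\tag{7}$$

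We call the numbers $\omega_k$ the *weights*.

Weaker smoothness has mostly been handled by changing the method. Li, Ni and Zhang [7] treat continuously differentiable functions by truncating a PRP-type parameter so that an angle condition holds. Wolfe's conjugate subgradient method [8] treats convex functions and uses resets. Bethke, Griewank and Walther [9] extend it to semismooth functions and show that it can converge only to stationary points. Further methods for nonsmooth problems appear in [10, 11]. The weak Wolfe search remains usable on nonsmooth functions [12], but a method that relies on it may stall. Asl and Overton [13] showed this for the gradient method, and Xie [14] showed it for BFGS on a convex polyhedral function.

This paper determines when the iteration (2), (3), (7) with weak Wolfe steps can stall. Set

$$m(x)=\min_{g\in\partial f(x)}\|g\|,\qquad G(x)=\max_{g\in\partial f(x)}\|g\|,$$

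$$\gamma_k=\frac{1-\omega_k}{1+\omega_k},\qquad \gamma_*=\liminf_{N\to\infty}\ \inf_{k\ge1}\ \frac1N\sum_{j=k}^{k+N-1}\gamma_j\in[0,1].\tag{8}$$

Global convergence is defined in (16) below. It yields a stationary cluster point when the iterates are bounded, and under Sun's hypotheses it is equivalent to $\liminf\|g_k\|=0$. Our main result, Theorem 3.1, says that if global convergence fails, then the iterates converge to a point $x^*$ with

$$0<(1-\sigma)\,m(x^*)^2\le(1+\sigma)\,\gamma_*\,\big(G(x^*)^2-m(x^*)^2\big).\tag{9}$$

For continuously differentiable $f$ we have $G=m$, so Sun's Wolfe theorem is a special case. We also prove the following.

- Equality in (9) can occur for every $\sigma$ and every $\gamma_*\in(0,1]$. Weights fixed in advance guarantee global convergence for all problems (1) if and only if $\gamma_*=0$ (Theorem 4.1 and Corollary 4.1).
- Consider functions with at most two limiting gradients at each nonstationary point, such as maxima of two smooth functions. The unmodified SPRP method, run with limiting gradients, is globally convergent on this whole class if and only if $\mu=0$ and $\sigma<4/5$ (Theorem 3.2 and Corollary 4.1).
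- A safeguarded SPRP method is globally convergent for all problems (1). Under Sun's hypotheses the safeguard acts only finitely often (Theorem 3.3).
- With the Armijo search, the SPRP method needs only a uniformly continuous gradient (Theorem 3.4).

The results are asymptotic, and we do not estimate the cost of a line search. Section 2 reformulates the iteration and introduces the safeguard. Section 3 contains the convergence theorems, and Section 4 the examples showing that they are sharp.

## 2. Motivation and the NSPRP method

Let $\partial_Bf(x)$ be the set of *limiting gradients* at $x$, that is, limits of $\nabla f(z)$ as $z\to x$ through points of differentiability. We use the following standard facts [15, Chapter 2]. The set $\partial_Bf(x)$ is nonempty and compact, and its convex hull is $\partial f(x)$. Both maps are locally bounded with closed graphs, hence upper semicontinuous. Moreover,

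$$\max_{g\in\partial_Bf(x)}g^\top d\ \ge\ \limsup_{\tau\downarrow0}\frac{f(x+\tau d)-f(x)}{\tau}.$$

A *weak Wolfe step* is a pair $\alpha_k\ge0$, $g_{k+1}\in\partial f(x_k+\alpha_kd_k)$ that satisfies (5) and (6). The value $\alpha_k=0$ is allowed because $d_k$ need not be a descent direction at a kink. It cannot occur when $f$ is continuously differentiable.

**Lemma 2.1.** *If $f$ is locally Lipschitz and bounded below and $g_k^\top d_k<0$, then there is a weak Wolfe step with $g_{k+1}\in\partial_Bf(x_{k+1})$.*

*Proof.* The step-sizes satisfying (5) form a compact subset of $[0,\infty)$ that contains $0$. Let $\alpha_k$ be the largest one. Then $f(x_{k+1}+\tau d_k)-f_{k+1}>\delta\tau g_k^\top d_k$ for all $\tau>0$. Hence some $g_{k+1}\in\partial_Bf(x_{k+1})$ has $g_{k+1}^\top d_k\ge\delta g_k^\top d_k\ge\sigma g_k^\top d_k$. □

If some $g_k$ vanishes, then $x_k$ is stationary and the method stops. A *run* is an infinite sequence generated by (2), (3) and (7) with weak Wolfe steps and all $g_k\ne0$. We work with the quantities

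$$h_k=-\frac{d_k}{\|g_k\|^2},\qquad t_k=\|h_k\|,\qquad b_k=g_k^\top h_{k-1},\qquad \lambda_k=\frac{1-\omega_kb_k}{\|g_k\|^2}.$$

**Lemma 2.2.** *For any step-sizes, $g_k^\top h_k=1$ for $k\ge0$, and for $k\ge1$,*

$$h_k=\omega_kh_{k-1}+\lambda_kg_k,\tag{10}$$

$$t_k^2=\omega_k^2t_{k-1}^2+\lambda_k(1+\omega_kb_k)=\omega_k^2t_{k-1}^2+\frac{1-\omega_k^2b_k^2}{\|g_k\|^2}.\tag{11}$$

*Condition (5) is equivalent to*

$$f_k-f_{k+1}\ge\delta\|s_k\|/t_k.\tag{12}$$

*Condition (6) is equivalent to $b_{k+1}\le\sigma$. Along a run, for $k\ge1$,*

$$\lambda_k>0,\qquad \|y_{k-1}\|\,t_{k-1}\ge1-\sigma.\tag{13}$$

*Proof.* Dividing (3) by $-\|g_k\|^2$ and using (7) gives (10). The inner product of $h_k-\omega_kh_{k-1}=\lambda_kg_k$ with $h_k+\omega_kh_{k-1}$ gives (11). Since $\|s_k\|=\alpha_k\|g_k\|^2t_k$, condition (5) is (12). Dividing (6) by $-\|g_k\|^2$ gives $b_{k+1}\le\sigma$. Finally, $\omega_kb_k\le\sigma<1$ and $-y_{k-1}^\top h_{k-1}=1-b_k\ge1-\sigma$. □

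By (10), $h_k$ is the orthogonal projection of $\omega_kh_{k-1}$ onto the hyperplane $g_k^\top h=1$. Thus (3) is a damped Kaczmarz iteration. The idea of computing a search direction by such projections is known from the relaxation subgradient methods of Krutikov and coauthors; see [10]. For the SPRP method, (4) gives the weights

$$\omega_k=\frac{1-\max\{c_k,0\}}{1+\mu|b_k|},\qquad c_k=\frac{g_k^\top g_{k-1}}{\|g_k\|\,\|g_{k-1}\|}.\tag{14}$$

Small weights discard earlier subgradients, which is harmful near a kink. We therefore switch the damping off when a very short step produces a large change of subgradient:

$$\beta_k=\begin{cases}\beta_k^{\rm FR},&\text{if }\|y_{k-1}\|>Mk\|s_{k-1}\|,\\ \beta_k^{\rm MPRP},&\text{otherwise.}\end{cases}\tag{15}$$

**NSPRP Method** (nonsmooth spectral PRP method)

*Step 0.* Choose $x_0$, $g_0\in\partial f(x_0)$, $\mu\ge0$, $M>0$ and $0<\delta\le\sigma<1$. Put $k=0$.

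*Step 1.* Stop if $g_k=0$.

*Step 2.* Form $d_k$ from (3) and (15), and find a weak Wolfe step $(\alpha_k,g_{k+1})$.

*Step 3.* Update $x_{k+1}$ by (2), increase $k$ by one and return to Step 1.

**Remark 2.1.** If $\nabla f$ is Lipschitz continuous on $L_0$ with constant $L$, the first case of (15) cannot occur for $k\ge L/M$. For $M\ge L$, the NSPRP and SPRP methods coincide.

## 3. Global convergence

**Assumption A.** The function $f$ is locally Lipschitz and bounded below.

For $r>0$, the Goldstein subdifferential [16] is the compact convex set

$$\partial_rf(x)=\operatorname{conv}\bigcup_{\|z-x\|\le r}\partial f(z).$$

We call a run *globally convergent* if

$$\liminf_{k\to\infty}\ \operatorname{dist}\big(0,\partial_rf(x_k)\big)=0\qquad\text{for every }r>0.\tag{16}$$

If the iterates are bounded, (16) yields a stationary cluster point. Indeed, choose increasing indices $k_i$ with $\operatorname{dist}(0,\partial_{1/i}f(x_{k_i}))<1/i$, and let $\bar x$ be a cluster point of $\{x_{k_i}\}$. Upper semicontinuity of $\partial f$ and convexity of $\partial f(\bar x)$ give $0\in\partial f(\bar x)$. By the same two properties, a run that converges to a nonstationary point does not satisfy (16).

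The first lemma limits the growth of $t_k$ while the subgradients stay in a half-space, however long they stay there.

**Lemma 3.1.** *Consider a run, a unit vector $p$ and a number $m>0$. If $1\le l\le k$ and $p^\top g_j\ge m$ for $l\le j\le k$, then*

$$t_k\le t_{l-1}+\frac{1+\sigma}{m}.$$

*Proof.* Let $\pi_j=\omega_{j+1}\cdots\omega_k$, with $\pi_k=1$, and put $\pi=\pi_{l-1}$ and $S=\sum_{j=l}^k\pi_j\lambda_j$. By (10),

$$h_k-\pi h_{l-1}=\sum_{j=l}^k\pi_j\lambda_jg_j.$$

Taking the inner product with $p$ gives $mS\le t_k+\pi t_{l-1}$. By (11), together with $\omega_jb_j\le\sigma$ and $\pi_j^2\le\pi_j$,

$$t_k^2-\pi^2t_{l-1}^2\le(1+\sigma)S\le\frac{1+\sigma}{m}\,(t_k+\pi t_{l-1}).$$

Divide by $t_k+\pi t_{l-1}>0$ and use $\pi\le1$. □

The second lemma is the source of the sharp constant.

**Lemma 3.2.** *Consider a run and an index $k\ge1$. Suppose that $p^\top g_k\ge m>0$ for a unit vector $p$, and that $\|g_k\|\le G$. Put*

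$$w=\frac{1+\sigma}{m}\,p,\qquad A=\frac{1-\sigma^2}{G^2},\qquad B=(1+\sigma)^2\Big(\frac1{m^2}-\frac1{G^2}\Big)\ge0.$$

*Then*

$$\|h_k-w\|^2\le\|h_{k-1}-w\|^2-A+B\gamma_k.\tag{17}$$

*Proof.* Let $D=h_k-h_{k-1}$, $Y=h_k+h_{k-1}$ and $\Lambda=2\lambda_k/(1+\omega_k)>0$. Then (10) becomes

$$D=\Lambda g_k-\gamma_kY.$$

We have $g_k^\top D=1-b_k$ and $g_k^\top Y=1+b_k$. Since $b_k\le\sigma$ and $\gamma_k\le1$, it follows that

$$\Lambda\|g_k\|^2=1+\gamma_k-(1-\gamma_k)b_k\ge1-\sigma+\gamma_k(1+\sigma).$$

Using $g_k^\top w\ge1+\sigma$, we obtain

$$\begin{aligned}
\|h_k-w\|^2-\|h_{k-1}-w\|^2&=D^\top(Y-2w)\\
&=\Lambda\,(1+b_k-2g_k^\top w)+\gamma_k\|w\|^2-\gamma_k\|Y-w\|^2\\
&\le-(1+\sigma)\Lambda+\gamma_k\frac{(1+\sigma)^2}{m^2}\\
&\le-(1+\sigma)\frac{1-\sigma+\gamma_k(1+\sigma)}{G^2}+\gamma_k\frac{(1+\sigma)^2}{m^2}.
\end{aligned}$$

The last expression equals $-A+B\gamma_k$. □

**Theorem 3.1.** *Let Assumption A hold, and consider any run. Either the run is globally convergent, or*

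$$\sup_kt_k<\infty,\qquad \inf_k\|y_k\|>0,\qquad \sum_k\|s_k\|<\infty,\tag{18}$$

*and $x_k$ converges to a point $x^*$ that satisfies (9).*

*Proof.* Suppose that (16) fails. Then there are $r,\varepsilon>0$ and $k_0\ge1$ such that $\operatorname{dist}(0,\partial_rf(x_k))\ge\varepsilon$ for all $k\ge k_0$.

We first prove (18). Given $k_i$, let $k_{i+1}$ be the first index $k>k_i$ with $\|x_k-x_{k_i}\|>r$. If there is none, set $k_{i+1}=\infty$ and stop. For $k_i\le k<k_{i+1}$ we have $g_k\in\partial_rf(x_{k_i})$. If $p_i$ is the normalized shortest vector of this convex set, then $p_i^\top g_k\ge\varepsilon$ for these $k$. Lemma 3.1 and induction on $i$ give

$$t_k\le T_i:=t_{k_0-1}+\frac{(i+1)(1+\sigma)}{\varepsilon}\qquad(k_i\le k<k_{i+1}).$$

Whenever $k_{i+1}$ is finite, (12) yields

$$f_{k_i}-f_{k_{i+1}}\ge\frac{\delta}{T_i}\sum_{k=k_i}^{k_{i+1}-1}\|s_k\|>\frac{\delta r}{T_i}.$$

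The series $\sum1/T_i$ diverges and $f$ is bounded below, so $k_{i+1}=\infty$ for some $i$. Hence $\{t_k\}$ is bounded, and the rest of (18) follows from (12) and (13). In particular, $x_k$ converges to some $x^*$. For large $k$ we have $\partial f(x^*)\subset\partial_rf(x_k)$, so $m(x^*)\ge\varepsilon$.

We now prove the second inequality in (9). Let $p$ be the normalized shortest vector of $\partial f(x^*)$, and fix $0<\eta<m(x^*)$. By upper semicontinuity, there is $l\ge1$ such that

$$p^\top g_j\ge m:=m(x^*)-\eta,\qquad \|g_j\|\le G:=G(x^*)+\eta\qquad(j\ge l).$$

Take $w$, $A$ and $B$ from Lemma 3.2. Summing (17) over the indices $j\ge l$ of any block, and bounding each earlier term by $A$, we get

$$\sum_{j=k}^{k+N-1}(A-B\gamma_j)\le lA+\sup_j\|h_j-w\|^2\qquad\text{for all }k,N\ge1.$$

The right side is finite and independent of $k$ and $N$. Dividing by $N$ and using (8) gives $A\le B\gamma_*$, that is,

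$$(1-\sigma)m^2\le(1+\sigma)\gamma_*(G^2-m^2).$$

Letting $\eta\downarrow0$ completes the proof. □

**Corollary 3.1.** *Under Assumption A, a run is globally convergent if $f$ is continuously differentiable, or if $\gamma_*=0$. In every case, a run that is not globally convergent has a limit $x^*$ with $m(x^*)\le\sqrt{(1+\sigma)/2}\;G(x^*)$.*

*Proof.* In the first two cases the right side of (9) vanishes. The last claim is (9) with $\gamma_*\le1$. □

We next consider the unmodified SPRP method at kinks formed by two pieces.

**Assumption B.** At each nonstationary point $x$, the set $\partial_Bf(x)$ has at most two elements, and the method uses $g_k\in\partial_Bf(x_k)$.

The condition on $f$ holds for $\max\{F_1,F_2\}$, $\min\{F_1,F_2\}$ and $F_1+|F_2|$ whenever $F_1$ and $F_2$ are continuously differentiable. The condition on $g_k$ can always be met, by Lemma 2.1.

**Theorem 3.2.** *Let Assumptions A and B hold. If $\mu=0$ and $\sigma<4/5$, then every run of the SPRP method is globally convergent.*

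*Proof.* Otherwise (18) and (9) hold. Since $x^*$ is nonstationary, $\partial_Bf(x^*)$ consists of at most two vectors, both nonzero. The distance from $g_k$ to this set tends to zero, while $\|g_{k+1}-g_k\|$ stays away from zero. So the set has exactly two elements $a$ and $a'$, and $g_k$ approaches them alternately. Label them so that $\|a'\|\ge\|a\|$, and let $c$ be the cosine of the angle between them. By (14), $\omega_k\to1-\max\{c,0\}$.

If $c\le0$, then $\gamma_*=0$, which contradicts (9).

Suppose that $c>0$. By (10),

$$\sigma\ge b_{k+1}=\omega_k\,g_{k+1}^\top h_{k-1}+(1-\omega_kb_k)\,\frac{g_{k+1}^\top g_k}{\|g_k\|^2}.$$

Since $g_{k+1}-g_{k-1}\to0$ and $\{h_k\}$ is bounded, $g_{k+1}^\top h_{k-1}\to1$. Let $k\to\infty$ through the indices for which $g_k\to a$. Then the last quotient tends to $c\|a'\|/\|a\|\ge c$. Also $1-\omega_kb_k\ge1-\omega_k\sigma>0$. Therefore

$$\sigma\ge1-c+\big(1-(1-c)\sigma\big)c=1-\sigma c(1-c)\ge1-\frac\sigma4.$$

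This gives $\sigma\ge4/5$, a contradiction. □

With the safeguard, no restriction on the kinks or on the parameters is needed.

**Theorem 3.3.** *Under Assumption A, every run of the NSPRP method is globally convergent. If $L_0$ is bounded, the run has a stationary cluster point. If, in addition, $f$ is convex, then $f_k\to\min f$.*

*Proof.* Suppose that (18) and (9) hold, and let $K$ be the set of indices at which the second case of (15) applies. For $k\in K$,

$$\|s_{k-1}\|\ge\frac{\inf_j\|y_j\|}{Mk},$$

so $\sum_{k\in K}1/k<\infty$. We have $\gamma_k=0$ outside $K$ and $\gamma_k\le1$ on $K$. Thus, for every $l$,

$$\frac1N\sum_{k=1}^N\gamma_k\le\frac lN+\sum_{k\in K,\ k>l}\frac1k.$$

Letting $N\to\infty$ and then $l\to\infty$ gives $\gamma_*=0$, contrary to (9). This proves (16). If $L_0$ is bounded, so are the iterates. For convex $f$ a stationary point is a minimizer, and $\{f_k\}$ is nonincreasing. □

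We now return to the differentiable setting of [1].

**Assumption C.** The function $f$ is continuously differentiable and bounded below, and $\nabla f$ is uniformly continuous on $\{x:\operatorname{dist}(x,L_0)\le r_0\}$ for some $r_0>0$.

This holds for every continuously differentiable $f$ with bounded $L_0$. The Armijo part of the next proof uses the fact that short steps force small weights, an idea due to Gilbert and Nocedal [17].

**Theorem 3.4.** *Let Assumption C hold and let $\mu\ge0$. With either the weak Wolfe or the Armijo search, the SPRP method stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By uniform continuity, (16) is equivalent to $\liminf\|g_k\|=0$. So Corollary 3.1 settles the Wolfe case.

For the Armijo search, suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (11),

$$t_k^2\le\omega_k^2t_{k-1}^2+\varepsilon^{-2},\qquad\text{and hence}\qquad t_k\le\frac{\sqrt{k+1}}{\varepsilon}.$$

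Choose $r>0$ such that $\|s_{k-1}\|\le r$ implies $\|y_{k-1}\|\le\varepsilon/2$. For such a step $c_k\ge\sqrt3/2$, so $\omega_k\le1/2$ by (14).

Let $K=\{k\ge1:\|s_{k-1}\|>r\}$. By (12), $\sum_{k\in K}k^{-1/2}<\infty$. Hence $K$ has $o(\sqrt N)$ elements in $(N,2N]$. For large $N$, this interval therefore contains at least $\sqrt N$ consecutive integers outside $K$. At the last of them,

$$t_k^2\le4^{-\sqrt N}\,\frac{2N+1}{\varepsilon^2}+\frac4{3\varepsilon^2}\le\frac4{\varepsilon^2}.$$

So $t_k\le2/\varepsilon$ for infinitely many $k$. Along these indices, (12) gives $s_k\to0$, and $\|d_k\|\ge\|g_k\|\ge\varepsilon$ gives $\alpha_k\to0$. Thus the trial step $\alpha_k/\rho$ eventually violates (5). By the mean value theorem, some $z_k\in[x_k,x_k+s_k/\rho]$ satisfies $\nabla f(z_k)^\top h_k<\delta$. Consequently

$$\|g_k-\nabla f(z_k)\|>\frac{1-\delta}{t_k}\ge\frac{(1-\delta)\varepsilon}{2}.$$

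Since $z_k-x_k\to0$, this contradicts uniform continuity. □

**Remark 3.1.** Theorem 3.1 and Corollary 3.1 also cover the HS variant SHS2 of [1]. That method uses weak Wolfe steps and $d_k=-g_k+\beta_kd_{k-1}$, with a parameter satisfying $0\le\beta_k\le\|g_k\|^2/(y_{k-1}^\top d_{k-1})$. As in Dai and Yuan [18], induction shows that $g_k^\top d_k$ is negative and at most $\beta_kg_{k-1}^\top d_{k-1}$. Put

$$h_k=\frac{d_k}{g_k^\top d_k},\qquad \omega_k=\frac{\beta_k\,g_{k-1}^\top d_{k-1}}{g_k^\top d_k}\in[0,1].$$

Then $g_k^\top h_k=1$, and $h_k-\omega_kh_{k-1}$ is a multiple of $g_k$. Hence (10) holds, and so do the other conclusions of Lemma 2.2. The proofs use nothing else about the directions.

## 4. Examples and sharpness

The examples zigzag across a single kink, as in the analysis of the gradient method in [13]. We choose the steps among those permitted by (5) and (6), rather than by a particular line search routine. Throughout, $0<\delta\le\sigma<1$ are arbitrary unless stated otherwise.

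Let $a_0,a_1\in\mathbb R^2$ be unit vectors with $a_0^\top a_1=c\in(-1,1)$, and extend them by $a_{k+2}=a_k$. Fix $\kappa\ge1$ and prescribe

$$g_0=\kappa a_0,\qquad g_k=a_k\quad(k\ge1).$$

Suppose that the weights are fixed in advance or given by (14). Then (10) determines every $h_k$, and

$$b_1=\frac c\kappa,\qquad b_2=c+\frac{\omega_1(1-c^2)}{\kappa},\qquad b_{k+1}=c+\omega_k(1-cb_k)\quad(k\ge2).\tag{19}$$

For $\kappa=1$, the last formula also holds at $k=1$.

**Lemma 4.1.** *Suppose that $b_k\le\sigma$ for all $k\ge1$. Then there are a function $f$ on $\mathbb R^2$ and a run with the given weights such that:*

- *$f$ is the maximum of two continuously differentiable, convex and coercive functions;*
- *$f$ is differentiable at every iterate, with $\nabla f(x_k)=g_k$;*
- *$x_k\to x^*$, where $m(x^*)^2=(1+c)/2>0$ and $G(x^*)=1$.*

*Proof.* Induction in (19) gives $b_k\ge-1$. Put $u_0=a_0=\kappa h_0$ and $u_k=h_k$ for $k\ge1$. Then $a_k^\top u_k=1$. The numbers $q_k=a_{k+1}^\top u_k$ satisfy $q_0=c$ and $q_k=b_{k+1}\in[-1,\sigma]$ for $k\ge1$. Since $a_0$ and $a_1$ are independent, $\{u_k\}$ is bounded.

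Choose $\eta\in(0,1)$ with $1-\eta>\delta(1+\eta)$, and choose $x_0$ with $(a_0-a_1)^\top x_0>0$. Define

$$e_k=(a_k-a_{k+1})^\top x_k,\qquad \tau_k=\frac{e_k}{1-q_k},\qquad x_{k+1}=x_k-(1+\eta)\tau_ku_k.$$

Then $e_{k+1}=\eta e_k>0$. Hence $s_k$ is a positive multiple of $d_k$, the steps decay geometrically, and $x_k$ converges to a point $x^*$ with $a_0^\top x^*=a_1^\top x^*$.

Let $\varphi(x)=\max\{a_0^\top x,a_1^\top x\}$. Near $x_k$ it equals $a_k^\top x$, and

$$\varphi(x_k)-\varphi(x_{k+1})=\tau_k(1+\eta q_k)>\delta(1+\eta)\tau_k=-\delta a_k^\top s_k.\tag{20}$$

In particular, $\zeta=\varphi(x_0)-\varphi(x_1)+\delta a_0^\top s_0$ is positive. Take a continuously differentiable convex function $\psi$ on $\mathbb R$ with $\psi'=1$ on $(-\infty,\varphi(x_1)]$ and $\psi'=\kappa$ on $[\varphi(x_1)+\zeta,\infty)$. Take $R>\sup_k\|x_k\|$ and set

$$f(x)=\psi(\varphi(x))+\max\{0,\|x\|^2-R^2\}^2.$$

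Since $\psi$ is increasing, $f$ has the stated form, and $\nabla f(x_k)=g_k$. Condition (5) follows from (20) for $k\ge1$. For $k=0$,

$$f_0-f_1\ge\kappa\big(\varphi(x_0)-\varphi(x_1)-\zeta\big)=-\delta g_0^\top s_0.$$

Condition (6) is the hypothesis $b_{k+1}\le\sigma$. Finally, $\partial f(x^*)$ is the segment $[a_0,a_1]$, which gives the values of $m(x^*)$ and $G(x^*)$. □

**Theorem 4.1.** *In each of the following cases there are a function and a run as in Lemma 4.1, so the run converges to a nonstationary point.*

*(a) The weights equal a constant $\omega\in[0,1)$. Here the run can be chosen so that the second inequality in (9) is an equality.*

*(b) The weights are any fixed sequence in $[0,1]$ with $\gamma_*>0$.*

*(c) The method is SPRP with $\mu=0$ and $\sigma\ge4/5$.*

*(d) The method is SPRP with $\mu>0$.*

*Proof.* In each case we choose $c$ and $\kappa$ so that $b_k\le\sigma$ for all $k$.

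(a) Take $c=(\sigma-\omega)/(1-\sigma\omega)\in(-1,\sigma]$, so that $\sigma=c+\omega(1-c\sigma)$. If $c\le0$, take $\kappa=1$. Then $b_1\le\sigma$, and $b_{k+1}-\sigma=-c\omega(b_k-\sigma)\le0$ by induction. If $c>0$, take $\kappa=(1-c^2)/(1-c\sigma)\ge1$. Then $b_1\le\sigma$ and $b_k=\sigma$ for $k\ge2$. In both cases

$$m(x^*)^2=\frac{(1+\sigma)(1-\omega)}{2(1-\sigma\omega)},\qquad G(x^*)^2-m(x^*)^2=\frac{(1-\sigma)(1+\omega)}{2(1-\sigma\omega)}.$$

As $\gamma_*=(1-\omega)/(1+\omega)$, equality holds.

(b) For some $N$, every block of $N$ consecutive $\gamma_j$ has sum at least $N\gamma_*/2$. Since $\omega_j\le1-\gamma_j$, every product of $N$ consecutive weights is at most $e^{-N\gamma_*/2}<1$. Hence the sequence defined by $Q_1=1$ and $Q_{k+1}=1+\omega_kQ_k$ is bounded by some $Q\ge1$. Take $\kappa=1$, $\theta=1/(2Q)$ and $c=\theta-1$. By (19), $1+b_1=\theta$ and

$$1+b_{k+1}=\theta+\omega_k\big(\theta+(1-\theta)(1+b_k)\big).$$

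Induction gives $0\le1+b_k\le2\theta Q_k\le1$. Thus $b_k\le0$.

(c) Take $c=1/2$ and $\kappa=5/4$. By (14), every weight equals $1/2$. Then (19) gives $b_1=2/5$ and $b_k=4/5$ for $k\ge2$.

(d) Take $\kappa=1$, $\theta=\sigma\min\{1,\mu\}$ and $c=\theta-1<0$. By (14) and (19), $b_1=c$ and

$$b_{k+1}=c+\frac{1-cb_k}{1+\mu|b_k|}.$$

Suppose that $-1\le b_k\le\sigma$. Then $b_{k+1}\ge c>-1$. If $b_k\le0$, then $b_{k+1}\le c+1=\theta\le\sigma$. If $b_k>0$, then

$$b_{k+1}\le\theta+\frac{(1-\mu)b_k}{1+\mu b_k}\le\theta+\sigma\max\{1-\mu,0\}=\sigma.$$

This completes the induction. □

The functions of Lemma 4.1 satisfy Assumptions A and B and have bounded level sets. Combining Theorem 4.1 with Corollary 3.1 and Theorem 3.2 gives two exact criteria.

**Corollary 4.1.** *Fix $0<\delta\le\sigma<1$.*

*(i) All runs of the SPRP method under Assumptions A and B are globally convergent if and only if $\mu=0$ and $\sigma<4/5$.*

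*(ii) For weights fixed in advance in $[0,1]$, all runs under Assumption A are globally convergent if and only if $\gamma_*=0$.*

The experiments in [1] use $\sigma=0.5$ and $\mu=10^{-4}$. On the class in part (i), that choice can stall, whereas $\mu=0$ with the same $\sigma$ cannot.

## References

[1] X. Sun, A new spectral PRP conjugate gradient method with sufficient descent property, Int. J. Adv. Appl. Math. and Mech. 2(3) (2015) 51–59.

[2] L. Zhang, W. Zhou, D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, Numer. Math. 104 (2006) 561–572.

[3] W. Cheng, A two-term PRP-based descent method, Numer. Funct. Anal. Optim. 28 (2007) 1217–1230.

[4] Z. Wan, Z. Yang, Y. Wang, New spectral PRP conjugate gradient method for unconstrained optimization, Appl. Math. Lett. 24 (2011) 16–22.

[5] Z. Wei, S. Yao, L. Liu, The convergence properties of some new conjugate gradient methods, Appl. Math. Comput. 183 (2006) 1341–1350.

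[6] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (ed.), Integer and Nonlinear Programming, North-Holland, Amsterdam, 1970.

[7] B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930 (2022).

[8] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Programming Study 3 (1975) 145–173.

[9] F. Bethke, A. Griewank, A. Walther, A semismooth conjugate gradients method – theoretical analysis, preprint, Optimization Online (2023).

[10] V. N. Krutikov, Ya. N. Vershinin, The subgradient multistep minimization method for nonsmooth high-dimensional problems, Vestn. Tomsk. Gos. Univ. Mat. Mekh. 3(29) (2014) 5–19.

[11] Jauny, G. Kumar, A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems, arXiv:2608.11689 (2026).

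[12] A. S. Lewis, M. L. Overton, Nonsmooth optimization via quasi-Newton methods, Math. Program. 141 (2013) 135–163.

[13] A. Asl, M. L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions, Optim. Methods Softw. 35 (2020) 223–242.

[14] Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599 (2026).

[15] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[16] A. A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977) 14–22.

[17] J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992) 21–42.

[18] Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim. 10 (1999) 177–182.
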